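# Beyond the Single Circle: Frequency Resonance Governs the Size and Accuracy of ReLU Networks in Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on addition modulo a prime $P$ often use only a few Fourier frequencies in their embeddings and classifier. Tan, Gai and Zhang recently explained the simplest such geometry, one embedding circle and one classifier circle, through a half-angle model. We determine how far this geometry, and every other geometry with boundedly many frequencies, can go. For any embedding frequencies, any classifier frequencies and any fixed target accuracy, we find the number of ReLU neurons required, up to constants and with depth unrestricted. The answer depends on *resonances*, in which two commensurable classifier frequencies add up to an embedding frequency. Each resonance has an integer index and a height. Every fixed accuracy in $(1/(g+1),1/g]$ costs $\Theta(\log H_g)$ neurons, where $H_g$ is the least height of a resonance of index at most $g$, capped at $P$. Consequently, the best limiting accuracy of bounded-size networks is always one of $1,\frac12,\frac13,\dots,0$, and each value occurs. It is $0$ for two circles of equal frequency and exactly $\frac12$ for the half-angle geometry. With one more embedding circle, 24 neurons classify every input correctly for every $P$.

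## 1 Introduction

The geometry of a learned representation is often read as a description of the algorithm that a network runs. In generic classification, the reference geometry is the simplex of neural collapse (Papyan et al., 2020). In modular addition, it is a small collection of circles, one for each Fourier frequency in use (Nanda et al., 2023; Zhong et al., 2023). Tan et al. (2026) develop a theory of the most compressed case. Their classifier is a regular $P$-gon, and their feature is the sum of two token embeddings. They show that an angular surrogate of the loss is then minimized by embeddings that rotate at twice the classifier's frequency (their Theorem 5.6).

However, the hidden layers must still compute the sum from this geometry. The half-angle model rests on the identity

$$e^{2i\alpha}+e^{2i\beta}=2\cos(\alpha-\beta)\,e^{i(\alpha+\beta)}. \tag{1.1}$$

The surrogate omits the sign of the cosine, which is negative on about half of the inputs. On those inputs the feature points directly away from the correct class. One might expect a few ReLU neurons to repair the sign, or a few more circles to make the task easy. The table shows that the outcome depends on the arithmetic of the frequencies.

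| Embedding frequencies | Classifier frequencies | Best limiting accuracy at bounded size |
|---|---|---|
| $1$ | $1$ | $0$ |
| $2$ (half-angle code) | $1$ | $1/2$ |
| $1,2$ | $1$ | $1$ |
| $g\ge2$ | $1,\ g-1$ | $1/g$ |
| $2,3,5$ | $2,3$ | $1$ |
| $1$ | $2,3$ | $0$ |
| $1,3,\dots,2r-1$ | $1,3,\dots,2r-1$ | $0$ |

In this paper, we show that (1.1) is the first member of a family of identities, and that this family accounts for everything small ReLU networks can achieve with boundedly many frequencies.

We make three contributions. **(1) A resonant algorithm.** A resonance of index $g$ and height $H$ yields accuracy at least $1/g$ with $O(\log H)$ neurons, independently of $P$. **(2) A matching lower bound.** Exceeding accuracy $1/(g+1)$ by a constant requires $\Omega(\log H_g)$ neurons. With one hidden layer it requires width $H_g^{\Omega(1)}$. These bounds allow arbitrary real weights and arbitrary mixing of frequencies within neurons. **(3) The limit of the half-angle geometry.** No bounded-size network improves asymptotically on the accuracy $1/2$ of the linear model (1.1). One additional embedding circle removes the obstruction while keeping the same rank-2 classifier.

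## 2 Related Work

Nanda et al. (2023) identified the sparse Fourier structure of trained modular-addition networks. Zhong et al. (2023) described the "pizza" algorithm, which averages two points on a circle and then doubles the angle. Yip et al. (2024) interpreted its ReLU layer as numerical quadrature. They also found secondary frequencies, at twice the key frequencies, that compensate for nearly antipodal inputs. This observation and the half-angle model of Tan et al. (2026) are the closest precursors of our construction. Both involve the frequency ratio $2:1$, which is the simplest of our resonances.

Existing expressivity results for this task are mostly sufficient conditions. Exact Fourier solutions are known for quadratic activations (Gromov, 2023; Morwani et al., 2024). McCracken et al. (2025) showed that $O(\log P)$ random frequencies give large margins in an idealized model of the logits. Swaroop (2026) and Wang et al. (2026) proved that random-phase ReLU constructions become correct as the width tends to infinity. Huang and Li (2025) proved a ReLU width lower bound that grows with the number of summands, but it is vacuous for two summands. To our knowledge, no earlier work characterizes which frequency sets admit small ReLU networks, or which accuracies they permit.

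Finally, our proofs borrow several standard techniques. We count linear pieces along curves, as in Telgarsky (2016), Yarotsky (2017) and Safran and Shamir (2017). Their approximation bounds do not settle our question, because a classifier only needs its largest logit to be in the right place. Our passage to a torus is an abelian version of the factorization argument of Green and Tao (2012). Our small-value estimate is an elementary relative of the Turán–Nazarov inequality (Nazarov, 1994). The deep construction uses the rotation scheme of Volder (1959).

## 3 Background and Preliminaries

### 3.1 Characters and Fourier Codes

Let $P$ be an odd prime, and write $\mathbb Z_P=\mathbb Z/P\mathbb Z$ and $\chi_k(a)=e^{2\pi ika/P}$. A *Fourier code* is a pair of nonempty sets $E,R\subseteq\mathbb Z_P\setminus\{0\}$, each closed under negation. The set $E$ lists the embedding frequencies, and $R$ lists the classifier frequencies. The code has *order* $r$ if $|E\cup R|=2r$.

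Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

### 3.2 ReLU Networks and Gates

A network consists of $L\ge0$ hidden ReLU layers, of widths $m_1,\dots,m_L\ge1$, followed by an affine output map. Its weights and biases are arbitrary real numbers. Its *size* is $S=m_1+\dots+m_L$.

Let $f$ and $\psi$ be affine functions of the preceding layer, and suppose that $\psi$ is nonzero on a finite data set. For sufficiently large $M$, every data point satisfies

$$\operatorname{sgn}(\psi)f=2\operatorname{ReLU}(M\psi+f)-2\operatorname{ReLU}(M\psi)-f,\qquad f=\operatorname{ReLU}(f+M)-M. \tag{3.1}$$

Thus one layer can multiply a value by a sign, or carry it forward, using a constant number of neurons.

## 4 Problem Setup

A network *on the code* $(E,R)$ receives the real and imaginary parts of $\chi_\gamma(a)$ and $\chi_\gamma(b)$ for $\gamma\in E$. It outputs complex numbers $(F_k)_{k\in R}$ with $F_{-k}=\overline{F_k}$. The logit of class $y\in\mathbb Z_P$ is

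$$z_y=\sum_{k\in R}F_k\,\chi_k(-y).$$

The input $(a,b)$ is *correct* if $z_{a+b}>z_y$ for every $y\ne a+b$. The accuracy $\operatorname{Acc}$ is the fraction of the $P^2$ inputs that are correct.

This model covers all embedding and classifier matrices whose nonconstant Fourier modes lie in $E$ and $R$, respectively, because their Fourier coefficients can be absorbed into the adjacent layers. The half-angle code of Tan et al. is $E=\{\pm2\}$, $R=\{\pm1\}$. Their additive feature model has $L=0$.

**Definition 4.1 (Resonance).** A *resonance* consists of $u\in\mathbb Z_P\setminus\{0\}$, coprime positive integers $n_1,n_2$, and positive integers $d,\ell$ such that

$$n_1u\in R,\qquad n_2u\in R,\qquad (n_1+n_2)u\in E,$$

and $du$ is a sum of $\ell$ elements of $E$, with repetition allowed. Its *index* is $d$, and its *height* is $n_1+n_2+\ell$. For $g\in\{1,2,\dots,\infty\}$, define

$$H_g=\min\bigl(\{P\}\cup\{\text{heights of resonances of index at most }g\}\bigr).$$

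The three membership conditions supply an exact identity. The index measures an ambiguity: a product of $\ell$ embedding coordinates gives $\chi_u(a)^d$, which determines $\chi_u(a)$ up to a $d$-th root of unity.

## 5 A Resonance Theory of Fourier Codes

We address three questions in order. What identity does a resonance provide? How many neurons are needed to use it? Can any other mechanism do better?

### 5.1 An Exact Peak from an Approximate Phase

**Proposition 5.1 (Resonant identity).** *Let $n_1,n_2$ be coprime positive integers, and put $n=n_1+n_2$. Let $\alpha,\beta\in\mathbb R$ and $A\in\mathbb C$ satisfy $|A-e^{i(n_1\beta-n_2\alpha)}|\le1/(3n)$. Then*

$$z(t)=\operatorname{Re}\Bigl[n_2Ae^{in\alpha}e^{-in_1t}+n_1\overline A\,e^{in\beta}e^{-in_2t}\Bigr] \tag{5.1}$$

*has its unique maximum modulo $2\pi$ at $t=\alpha+\beta$.*

*Proof idea.* The derivatives of the two terms cancel at $\alpha+\beta$ for every value of $A$. A rough estimate of the phase makes this critical point the global maximum. Appendix A.1 gives the calculation.

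The tolerance on $A$ does not depend on $P$. A coarse computation can therefore separate arbitrarily many classes.

### 5.2 Networks That Reach Accuracy $1/g$

**Theorem 5.2 (Resonant construction).** *Let $(E,R)$ be a code of order $r$, and let $g$ be a positive integer.*

1. *Some network on $(E,R)$ of size at most $C\log H_g$ has $\operatorname{Acc}\ge1/g$.*
2. *For $0<\varepsilon<1$, some network with one hidden layer of width at most $(H_g/\varepsilon)^C$ has $\operatorname{Acc}\ge1/g-\varepsilon$. One hidden layer of width at most $H_1^C$ suffices for $\operatorname{Acc}=1$.*

*Proof idea.* Gates estimate the required phase up to a $d$-th root of unity and multiply it into the embedding coordinates of frequency $nu$. One of the $d$ roots occurs on at least a $1/d$ fraction of the inputs, and we correct for that root. See Appendices A.2 and A.3.

### 5.3 Why No Small Network Does Better

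**Theorem 5.3 (Accuracy ceiling).** *For every code of order $r$, every network on that code, and every $g\in\{1,2,\dots,\infty\}$,*

$$\operatorname{Acc}\le\frac1{g+1}+C^{L+1}\,m_1\cdots m_L\,H_g^{-c}. \tag{5.2}$$

*The first term is zero when $g=\infty$.*

*Proof idea.* We place $\mathbb Z_P$ densely in a torus. At a correct input, the logit function has nearly zero gradient at the true label, and its half-Laplacian there is positive. For a fixed activation pattern, both quantities are trigonometric polynomials in the input. Outside a small set of inputs, the first can be small and the second large only if a resonance is active.

If that resonance has index $d$, then $d$ inputs with different labels look almost identical to the network. At most one of them can be correct unless the logits nearly tie, and near-ties are rare. Appendix B contains the proof.

**Remark 5.4 (Sums and differences).** The positivity of $n_1$ and $n_2$ matters. Two classifier frequencies whose difference is an embedding frequency also produce an exact critical point at the true label. The half-Laplacian inequality shows that such pairs alone cannot make it a global maximum. This explains the sixth row of the table.

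## 6 Trade-off Analysis: Size versus Accuracy

### 6.1 The Cost of Each Accuracy Level

**Corollary 6.1 (Optimal size).** *Let $g$ be a positive integer, let $1/(g+1)<\theta\le1/g$, and put $\eta=\theta-1/(g+1)$. The least size $S(\theta)$ of a network on $(E,R)$ with accuracy at least $\theta$ satisfies*

$$c\log H_g-C\log(2/\eta)\le S(\theta)\le C\log H_g.$$

*If $R\subseteq E$, then $H_\infty\le H_g\le H_1\le2H_\infty$.*

*Proof idea.* Combine Theorems 5.2 and 5.3. When $R\subseteq E$, Bézout's identity reduces every index to one. See Appendix C.1.

Thus, when the embeddings contain the classifier's frequencies, any fixed positive accuracy costs as many neurons as perfect accuracy, up to constants. If no two classifier frequencies, possibly equal, sum to an embedding frequency, every fixed positive accuracy costs $\Theta(\log P)$ neurons.

### 6.2 Quantization of the Limiting Accuracy

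Consider a sequence of codes of bounded order with $P\to\infty$. Let $\operatorname{Acc}_S(P)$ be the best accuracy at size at most $S$, and define

$$\operatorname{Acc}_*=\lim_{S\to\infty}\ \liminf_{P\to\infty}\operatorname{Acc}_S(P).$$

**Corollary 6.2 (Quantization).** *If $H_g$ is bounded along the sequence for some finite $g$, then $\operatorname{Acc}_*=1/g$ for the least such $g$. Otherwise $\operatorname{Acc}_*=0$.*

*In particular, let $E$ and $R$ be fixed finite symmetric sets of nonzero integers, reduced modulo $P$, and put $h=\gcd E$. Then*

$$\operatorname{Acc}_*=\max\left\{\frac{\gcd(k,h)}h:\ k,k'\in R,\ \ k,k'>0,\ \ k+k'\in E\right\},$$

*where the maximum of the empty set is zero.*

*Proof idea.* For large $P$, the congruences defining a resonance of bounded index and height hold over the integers. See Appendix C.2.

This formula gives every row of the table in the introduction.

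### 6.3 The Half-Angle Code and Its Repair

For the code selected by Tan et al., a direct argument gives explicit constants.

**Proposition 6.3 (Half-angle ceiling).** *Every network on $E=\{\pm2\}$, $R=\{\pm1\}$ satisfies*

$$\operatorname{Acc}\le\frac12+\frac2P\prod_{l=1}^L(2m_l+1).$$

*The additive model $F_1=\chi_2(a)+\chi_2(b)$ has accuracy at least $\frac12-\frac1{2P}$.*

*Proof idea.* Neighbors on the embedding circle require nearly opposite outputs, and a small network can reverse its output only a few times. See Appendix C.3.

With one hidden layer, any constant improvement on $1/2$ therefore requires width $\Omega(P)$.

**Example 6.4 (Twenty-four neurons for every $P$).** Keep $R=\{\pm1\}$ and take $E=\{\pm1,\pm2\}$. Put $\alpha=2\pi a/P$, $\beta=2\pi b/P$ and

$$\sigma(\alpha)=\operatorname{sgn}\cos(\alpha+1)+i\operatorname{sgn}\sin(\alpha+1).$$

Neither sign vanishes, because $\alpha$ is a rational multiple of $\pi$. The argument of $\sigma(\alpha)$ differs from $\alpha+1$ by less than $\pi/4$. Hence the argument of $A=\overline{\sigma(\alpha)}\,\sigma(\beta)$ differs from $\beta-\alpha$ by less than $\pi/2$, and

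$$F_1=Ae^{2i\alpha}+\overline Ae^{2i\beta}=2\operatorname{Re}\bigl(Ae^{i(\alpha-\beta)}\bigr)\,e^{i(\alpha+\beta)}$$

is a positive multiple of the correct classifier vector.

We implement this formula with (3.1). The first layer computes $y_1=\overline{\sigma(\alpha)}e^{2i\alpha}$ and $y_2=\sigma(\alpha)e^{2i\beta}$. It uses ten neurons to apply two signs to four real values. Six more neurons carry those values and $e^{i\beta}$. The second layer computes

$$F_1=\operatorname{sgn}\cos(\beta+1)\,(y_1+y_2)+i\operatorname{sgn}\sin(\beta+1)\,(y_1-y_2).$$

It uses six neurons for the gates and two for the combined linear terms. The total is 24.

## 7 Conclusion and Discussion

For codes with boundedly many frequencies, the heights $H_1\ge H_2\ge\cdots$ determine the trade-off between ReLU network size and accuracy. The half-angle geometry has a resonance of bounded height and index two, which accounts for both its exact alignment up to sign and its ceiling of $1/2$.

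**Broader implications.** Rank and circularity do not determine how useful a representation is. The first two rows of the table have identical point sets and singular values, but different limiting accuracies. Relations between the frequencies of different layers are needed to distinguish them.

**Limitations and outlook.** Our results concern exact Fourier codes, ReLU activations, and logits with no class biases outside the modes in $R$. The exponent $c$ deteriorates rapidly with $r$, so Theorem 5.3 is an asymptotic statement. The constructions use gate weights that grow with $P$, and we do not claim that training with weight decay finds them. Extending the characterization to bounded weights, or to about $\log P$ frequencies, remains open.

## A Proofs for the Resonant Construction

### A.1 Proof of Proposition 5.1

Put $\tau=t-\alpha-\beta$ and $B=Ae^{i(n_2\alpha-n_1\beta)}$. Then $|B-1|\le1/(3n)$, and

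$$z(t)=\operatorname{Re}B\,(n_2\cos n_1\tau+n_1\cos n_2\tau)+\operatorname{Im}B\,(n_2\sin n_1\tau-n_1\sin n_2\tau).$$

Suppose $\tau\notin2\pi\mathbb Z$. Let $x,y\in[-\pi,\pi]$ represent $n_1\tau,n_2\tau$ modulo $2\pi$. Coprimality gives $\Sigma:=n_2x^2+n_1y^2>0$. We claim that

$$|n_2\sin x-n_1\sin y|\le n\Sigma/3. \tag{A.1}$$

The number $n_2x-n_1y$ lies in $2\pi\mathbb Z$. If it is zero, the linear terms of the sines cancel. The left side of (A.1) is then at most

$$(n_2|x|^3+n_1|y|^3)/6\le\pi\Sigma/6\le n\Sigma/3.$$

Otherwise $T:=n_2|x|+n_1|y|\ge2\pi$. Cauchy–Schwarz gives $T^2\le n\Sigma$, so the left side of (A.1) is at most $T\le n\Sigma/(2\pi)$. This proves the claim.

Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ and $\operatorname{Re}B\ge5/6$,

$$z(\alpha+\beta)-z(t)\ge\Bigl(\frac5{3\pi^2}-\frac19\Bigr)\Sigma>0.\qquad\blacksquare$$

### A.2 Multiplying by an Approximate Phase

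**Lemma A.1.** *Let $e^{i\vartheta_1},\dots,e^{i\vartheta_s}$ be $s\le2r$ of the complex input coordinates, and let $y_1,y_2$ be complex affine functions of the input. Let $V\ge2$, and let $\lambda_1,\dots,\lambda_s$ be real numbers with $\sum_j|\lambda_j|\le V$. In each case below, one can choose real representatives $\vartheta_j$ on the data and a network with outputs $Ay_1,\overline Ay_2$, where $A=A(a,b)$, such that*

$$\bigl|A-e^{i\sum_j\lambda_j\vartheta_j}\bigr|\le1/V. \tag{A.2}$$

1. *Size at most $C\log V$ suffices for (A.2) on all inputs.*
2. *For $0<\varepsilon<1$, one hidden layer of width at most $(V/\varepsilon)^C$ suffices for (A.2) on all but an $\varepsilon$ fraction of the inputs.*
3. *If every $\lambda_j$ is an integer, one hidden layer of width at most $V^C$ suffices for (A.2) on all inputs.*

*Proof.* For part 1, choose $\vartheta_j\in(1-\pi,1+\pi)$ and process the indices $j$ in turn. Start with the residual $\phi=\vartheta_j-1$, stored as $e^{i\phi}$. Multiply $y_1$ by $e^{i\lambda_j}$ and $y_2$ by its conjugate. At step $\nu=1,2,\dots$, put $\delta=2^{-\nu}\pi\operatorname{sgn}(\sin\phi)$ and update

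$$(e^{i\phi},y_1,y_2)\longmapsto(e^{-i\delta}e^{i\phi},\ e^{i\lambda_j\delta}y_1,\ e^{-i\lambda_j\delta}y_2).$$

The sine is never zero, because $\phi+1$ is a rational multiple of $\pi$. Each update is a linear map plus a sign times a linear map. By (3.1), it takes one layer of width $C$, including the neurons that carry the other inputs. After step $\nu$, the residual satisfies $|\phi|<2^{-\nu}\pi$. Stopping when $2^{-\nu}\pi\le V^{-2}$ gives (A.2).

For part 2, averaging gives for each $j$ an arc of length $2\pi\varepsilon/s$ that contains $e^{i\vartheta_j}$ for at most an $\varepsilon/s$ fraction of the inputs. Choose a branch of $\vartheta_j$ that is continuous off this arc, and interpolate $e^{i\lambda_j\vartheta_j}$ linearly across the arc. Extend the result to the plane with the radial factor $\max(0,1-|\varrho-1|)$, where $\varrho$ is the radius.

The product of these $s$ functions is bounded by one, is supported in $[-2,2]^{2s}$, and has Lipschitz constant at most $CV/\varepsilon$. A Fejér mean of its $2\pi$-periodization, of degree at most $(V/\varepsilon)^C$, approximates it uniformly within $1/(2V)$. Each term of that mean has coefficient of modulus at most one and depends on a single linear form. Replace each term by a sufficiently fine staircase whose thresholds avoid the data. This gives

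$$A=\sum_\nu a_\nu\operatorname{sgn}(\psi_\nu),$$

with at most $(V/\varepsilon)^C$ affine functions $\psi_\nu$ and additional error at most $1/(2V)$. By (3.1), one layer computes $Ay_1$ and $\overline Ay_2$.

For part 3, each $e^{i\lambda_j\vartheta_j}$ is already Lipschitz on the circle, so the same argument applies without removing arcs. $\blacksquare$

### A.3 Proof of Theorem 5.2

First suppose $H_g<P$. Take a resonance of height $H_g$ and index $d\le g$. Put $n=n_1+n_2$, $\alpha=2\pi ua/P$ and $\beta=2\pi ub/P$. Since $nu\in E$, both $e^{in\alpha}$ and $e^{in\beta}$ are input coordinates.

Write $du=\sum_\gamma v_\gamma\gamma$, using at most $r$ frequencies of $E$ and integers $v_\gamma$ with $\sum|v_\gamma|\le\ell$. For any real arguments $\vartheta_\gamma$ of $\chi_\gamma(a)$ and $\vartheta'_\gamma$ of $\chi_\gamma(b)$, set

$$\Phi=\frac1d\sum_\gamma v_\gamma(n_1\vartheta'_\gamma-n_2\vartheta_\gamma).$$

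Then $d\Phi\equiv d(n_1\beta-n_2\alpha)\pmod{2\pi}$. Hence

$$e^{i\Phi}=\zeta(a,b)\,e^{i(n_1\beta-n_2\alpha)},\qquad\zeta(a,b)^d=1.$$

Apply Lemma A.1 to $\Phi$ with $y_1=e^{in\alpha}$, $y_2=e^{in\beta}$ and $V=H_g^2\ge\max(n\ell,3n)$. For the representatives chosen there, some value $\zeta_0$ of $\zeta$ occurs on at least a $1/d$ fraction of the inputs. Replace $A$ by $A/\zeta_0$, which changes only the output map.

Because $n_1u,n_2u\in R$, the values of (5.1) at $t=2\pi uy/P$ are admissible logits. By Proposition 5.1, an input is correct whenever (A.2) holds and $\zeta=\zeta_0$. The three parts of Lemma A.1 now give the three assertions, since the coefficients of $\Phi$ are integers when $d=1$.

If $H_g=P$, choose $\gamma\in E$, $k\in R$ and an integer $0<\lambda<P$ with $\lambda\gamma=k$ in $\mathbb Z_P$. Apply parts 1 and 3 of Lemma A.1 to $\Phi=\lambda(\vartheta_\gamma+\vartheta'_\gamma)$, with $y_1=y_2=1$ and $V=2P$. The resulting $F_k=A$ has angular error less than $\pi/P$ from $\chi_k(a+b)$. With the outputs other than $F_{\pm k}$ set to zero, every input is correct. $\blacksquare$

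## B Proofs for the Accuracy Ceiling

Write $H=H_g\le P$, and fix

$$N=2r(4r+1),\qquad K=6N+6.$$

We may assume that $H$ is sufficiently large in terms of $r$, since otherwise (5.2) follows by enlarging $C$. Vector norms are Euclidean.

### B.1 A Torus in Which the Data Are Dense

**Lemma B.1.** *There are integers $1\le q\le r$ and $Y\in[H^c,H^{1/(4r)}]$, a vector $\xi\in\mathbb Z^q$, and vectors $\hat k\in\mathbb Z^q$ for $k\in E\cup R$, such that*

$$\widehat{-k}=-\hat k,\qquad|\hat k|\le Y,\qquad\hat k\cdot\xi\equiv k\pmod P.$$

*Moreover, every point of $\mathbb R^q$ lies within distance $\mu=Y^{-K}$ of the lattice $\Lambda=2\pi(\mathbb Z^q+\mathbb Z\,\xi/P)$.*

*Proof.* Set $Y_0=\lceil H^c\rceil$ and $Y_{j+1}=Y_j^{3K+2}$, with $c$ small enough that $Y_r\le H^{1/(4r)}$. Start with $q=r$ and $Y=Y_0$. Let $\xi$ list one frequency from each pair $\pm k$, and let the $\hat k$ be the corresponding signed coordinate vectors.

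Put $T=Y^{3K}<P$. Suppose that a nonzero $v\in\mathbb Z^q$, with all entries at most $T$ in absolute value, satisfies $v\cdot\xi\equiv0\pmod P$. Then $q\ge2$, because $\xi\not\equiv0$. After reordering, assume $v_q\ne0$. For $j<q$, define

$$\xi'_j\equiv v_q^{-1}\xi_j\pmod P,\qquad\hat k^{\mathrm{new}}_j=v_q\hat k_j-v_j\hat k_q.$$

Then $\hat k^{\mathrm{new}}\cdot\xi'\equiv k$ and $|\hat k^{\mathrm{new}}|\le2\sqrt r\,TY\le Y^{3K+2}$. Pass to dimension $q-1$ and to the next value of $Y$. After at most $r-1$ repetitions, no such $v$ exists.

The function $\varphi(x)=\prod_{j=1}^q\cos^{2T}(x_j/2)$ has degree $T$ in each variable. Since no short relation exists, its average over the points $2\pi a\xi/P-x$, for $a\in\mathbb Z_P$, equals its constant coefficient. That coefficient is

$$\left(4^{-T}\binom{2T}{T}\right)^q\ge(2T+1)^{-q}.$$

On $[-\pi,\pi]^q$ we have $\varphi(x)\le e^{-T|x|^2/4}$. If some $x$ were farther than $\mu$ from $\Lambda$, the average would be at most $e^{-Y^K/4}$. For large $Y$ this is a contradiction. $\blacksquare$

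The vectors $\hat k$ are nonzero and distinct, because the corresponding frequencies are. Write $\hat E=\{\hat\gamma:\gamma\in E\}$.

Extend the network to $x=(\alpha,\beta)\in\mathbb R^{2q}$ by feeding it $e^{i\hat\gamma\cdot\alpha}$ and $e^{i\hat\gamma\cdot\beta}$ for $\gamma\in E$. The data points are the $P^2$ elements of $\Lambda^2$ modulo $2\pi$. Translation by an element of $\Lambda^2$ permutes them.

Let $p(x)$ be the activation pattern at $x$, that is, the set of neurons with positive input. Each pattern determines an affine map from the network's inputs to its outputs. Using that map on all of $\mathbb R^{2q}$, define

$$G_k(x)=F_k(x)e^{-i\hat k\cdot(\alpha+\beta)},\qquad z_x(\tau)=\sum_{k\in R}G_k(x)e^{-i\hat k\cdot\tau}.$$

For the pattern $p(x)$, the value $z_x(\tau)$ is the logit at displacement $\tau$ from the true label. The possible frequencies of $G_k$ are

$$(-\hat k,-\hat k),\qquad(\hat\gamma-\hat k,-\hat k),\qquad(-\hat k,\hat\gamma-\hat k)\qquad(\gamma\in E). \tag{B.1}$$

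Let $\Omega$ be their union over $k\in R$. It has at most $N$ elements, each of norm at most $3Y$. For a trigonometric polynomial $f$, let $\|f\|$ denote the largest modulus of its coefficients.

### B.2 Few Pieces and Few Small Values

We use the following standard fact. A nonzero real exponential sum with boundedly many terms and bounded real frequencies has boundedly many zeros on $[0,1]$.

To see this, note that such a sum $f$ solves a monic linear differential equation of bounded order $\nu$ with bounded coefficients. Suppose it has $\nu$ zeros in an interval of length $h\le1$. By Rolle's theorem, each $f^{(j)}$ with $j<\nu$ vanishes somewhere in the interval. Thus $\sup|f^{(j)}|\le h\sup|f^{(\nu)}|$ there. The equation then gives $\sup|f^{(\nu)}|\le Ch\sup|f^{(\nu)}|$, which forces $f=0$ when $Ch<1$.

**Lemma B.2.** *Every segment in $\mathbb R^{2q}$ of length at most $2/Y$ splits into at most $Q:=C^Lm_1\cdots m_L$ intervals, possibly single points, on which $p$ is constant.*

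*Proof.* Parametrize the segment by $[0,1]$. On an interval where the earlier layers have constant pattern, each input to layer $l$ agrees with an exponential sum with at most $4r+1$ terms and frequencies of absolute value at most $2$. Each such sum vanishes identically or has at most $C$ zeros. Layer $l$ therefore multiplies the number of intervals by at most $Cm_l$. $\blacksquare$

**Lemma B.3.** *Put $\rho=Y^{-3N}$. Attach to each pattern $p$ any trigonometric polynomial $f_p$ with frequencies in $\Omega$. All but a fraction $CQ/Y^2$ of the data points satisfy*

$$|f_{p(x)}(x)|\ge\rho\,\|f_{p(x)}\|. \tag{B.2}$$

*Proof.* There is a unit vector $v$ with $|(\omega-\omega')\cdot v|\ge c$ for all distinct $\omega,\omega'\in\Omega$. Indeed, there are at most $N^2$ differences, each of norm at least one, so a random unit vector works with positive probability when $c$ is small.

Choose $w\in\Lambda^2$ within distance $2\mu$ of $Y^{-3}v$. Then $cY^{-3}\le|(\omega-\omega')\cdot w|\le1$, so the numbers $e^{i\omega\cdot w}$ are $cY^{-3}$-separated. Lagrange interpolation at these numbers gives

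$$\|f\|\le CY^{3(N-1)}\max_{0\le j<N}|f(x+jw)|$$

for every $x$ and every $f$ with frequencies in $\Omega$. Hence $|f|<\rho\|f\|$ cannot hold at $N$ consecutive points of a progression with step $w$.

The points $x+jw$, for $0\le j<Y^2$, lie on a segment of length at most $2/Y$. On each of the at most $Q$ intervals from Lemma B.2, the function $|f_p|^2-\rho^2\|f_p\|^2$ is an exponential sum with boundedly many terms and bounded frequencies. It is negative on at most $C$ subintervals, each containing fewer than $N$ of the points. So at most $CQ$ of the $Y^2$ points violate (B.2). Averaging over data points $x$ proves the lemma. $\blacksquare$

### B.3 Two Conditions at a Correct Input

For each pattern, define the trigonometric polynomials

$$D=\sum_{k\in R}\hat k\,G_k,\qquad J=\sum_{k\in R}|\hat k|\,G_k.$$

The first is vector-valued. The second is real-valued, since $G_{-k}=\overline{G_k}$.

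**Lemma B.4.** *Let $x$ be a correct data point, use the pattern $p(x)$, and put $G_*=\max_k|G_k(x)|$. Then*

$$|D(x)|\le C\mu Y^2G_*,\qquad J(x)\ge c\,G_*.$$

*Proof.* Write $z=z_x$. Correctness gives $z(\tau)\le z(0)$ for all $\tau\in\Lambda$. Also $\nabla z(0)=-iD(x)$. If this gradient is nonzero, choose $\tau\in\Lambda$ within distance $\mu$ of $2\mu\nabla z(0)/|\nabla z(0)|$. Taylor's theorem gives

$$0\ge z(\tau)-z(0)\ge\mu|\nabla z(0)|-C\mu^2Y^2G_*,$$

which proves the first inequality.

Let $z^*=\max_{\mathbb R^q}z$. The density of $\Lambda$ gives $z^*\le z(0)+C\mu YG_*$. The nonnegative periodic function $z^*-z$ has mean $z^*$. Its Fourier coefficients are bounded by its mean, so $G_*\le z^*$.

For $0<s\le1$, let $\mathcal P_s(\tau)=c_qs(s^2+|\tau|^2)^{-(q+1)/2}$ be the Poisson kernel on $\mathbb R^q$. It is a probability density with Fourier transform $e^{-s|\cdot|}$, and it is at least $cs$ on $[-\pi,\pi]^q$. Therefore

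$$z^*-\sum_ke^{-s|\hat k|}G_k(x)=\int_{\mathbb R^q}(z^*-z)\,\mathcal P_s\ge csz^*\ge csG_*.$$

Expanding the exponentials bounds the left side above by

$$C\mu YG_*+sJ(x)+Cs^2Y^2G_*.$$

Taking $s=Y^{-3}$ yields $J(x)\ge(c-C\mu Y^4-C/Y)G_*$. This proves the second inequality for large $Y$. $\blacksquare$

### B.4 Proof of Theorem 5.3

Rescale the affine map of each pattern by a positive constant so that $\max_k\|G_k\|=1$. This preserves all predictions. Patterns with the zero map have no correct inputs, and we leave them unscaled.

**Step 1: resonant frequencies have large index.** By (B.1), a frequency $\omega=(\omega_1,\omega_2)$ can occur in $G_k$ only if $-\hat k\in\{\omega_1,\omega_2\}$. It therefore appears in the lists (B.1) of at most two values of $k$. If there are two, call them $k$ and $k'$. Then $\hat k-\hat k'\in\hat E$.

Call $\omega$ *resonant* if there are two such values and $\hat k,\hat k'$ point in opposite directions. In that case,

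$$\hat k=n_1\hat u,\qquad\hat k'=-n_2\hat u,\qquad(n_1+n_2)\hat u\in\hat E$$

for coprime positive integers $n_1,n_2$. Bézout's identity shows that $\hat u\in\mathbb Z^q$. Let $d$ be the order of $\hat u$ in $\mathbb Z^q/\langle\hat E\rangle$. Then $d$ divides $n_1+n_2\le Y$, and $\gcd(n_1,d)=1$.

We claim that $d\hat u$ is a sum of at most $CY^{2r}$ elements of $\hat E$. Choose a basis of the real span from $\hat E$, say with $s$ elements, and a nonzero $s\times s$ minor $\Delta$ of this basis. Then $|\Delta|\le Y^s$. By Cramer's rule, $\Delta$ times any integer vector in the span is an integer combination of the basis. In an integer representation of $d\hat u$, we may therefore reduce all nonbasis coefficients modulo $\Delta$. The remaining vector has norm at most $CY^{s+1}$. Cramer's rule bounds its basis coefficients by $CY^{2s}$, which proves the claim.

It follows that $u=\hat u\cdot\xi\bmod P$ gives a resonance of index $d$ and height at most $CY^{2r}\le C\sqrt H<H$. By the definition of $H=H_g$,

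$$d\ge g+1. \tag{B.3}$$

When $g=\infty$, this means that no resonant frequency exists.

**Step 2: discard a small set of inputs.** Fix a resonant $\omega$. A character of a subgroup of an abelian group extends to the whole group. Applying this to $\mathbb Z^q/\langle\hat E\rangle$, we obtain $\kappa\in\mathbb R^q$ with

$$\hat\gamma\cdot\kappa\equiv0\quad(\gamma\in E),\qquad\hat u\cdot\kappa\equiv2\pi/d\pmod{2\pi}.$$

Choose $\tilde\kappa\in\Lambda$ within distance $\mu$ of $\kappa$, and put $w_\omega=(\tilde\kappa,0)$. For each pattern and each $1\le j<d$, define

$$Z_{\omega,j}(x)=z_x(0)-z_x(j\kappa).$$

This is a trigonometric polynomial in $x$ with frequencies in $\Omega$. Call a data point $x$ *regular* if both of the following hold:

- (a) Inequality (B.2) holds for every $G_k$, every coordinate of $D$, and every $Z_{\omega,j}$.
- (b) For every resonant $\omega$ and every $0\le j<d$, we have $p(x+jw_\omega)=p(x)$.

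Condition (a) involves at most $CY$ polynomials per pattern. By Lemma B.3, it fails on a fraction at most $CQ/Y$.

For (b), translation by $(\kappa,0)$ leaves the network's inputs unchanged. Hence

$$p(x+jw_\omega)=p\bigl(x+j(\tilde\kappa-\kappa,0)\bigr).$$

By Lemma B.2, this pattern changes at most $Q$ times as $j$ runs from $0$ to $Y^2$. Averaging over $x$ shows that one step of $w_\omega$ changes the pattern with probability at most $Q/Y^2$. A union bound over the resonant frequencies and at most $Y$ steps handles (b). Thus all but a fraction $CQ/Y$ of the data points are regular.

**Step 3: a regular correct input activates a resonance.** Let $x$ be regular and correct. The normalization and (a) give $\rho\le G_*\le C$. By Lemma B.4 and (a), every coefficient vector of $D$ has norm at most

$$\varepsilon:=C\mu Y^2/\rho=C\rho Y^{-4}.$$

Lemma B.4 also gives $J(x)\ge c\rho$. Hence some frequency $\omega$ has a coefficient of modulus at least $c\rho$ in $J$.

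Let $X,X'$ be its coefficients in $G_k,G_{k'}$, omitting $X'$ if $\omega$ appears in only one list. We have

$$\bigl|\,|\hat k|X+|\hat k'|X'\,\bigr|\ge c\rho,\qquad|\hat kX+\hat k'X'|\le\varepsilon. \tag{B.4}$$

If there is only one term, or if $\hat k$ and $\hat k'$ point in the same direction, the two left sides are equal. This is impossible for large $Y$.

If $\hat k$ and $\hat k'$ are linearly independent, a nonzero integer $2\times2$ minor gives $|X|,|X'|\le2\varepsilon Y$. The first left side is then at most $4\varepsilon Y^2\le C\rho Y^{-2}$, which is again impossible.

So $\omega$ is resonant, and (B.4) gives

$$|n_1X+n_2X'|\ge c\rho/Y,\qquad|n_1X-n_2X'|\le\varepsilon.$$

The identity

$$X+X'=\frac12\Bigl(\frac1{n_1}+\frac1{n_2}\Bigr)(n_1X+n_2X')+\frac12\Bigl(\frac1{n_1}-\frac1{n_2}\Bigr)(n_1X-n_2X')$$

now yields

$$|X+X'|\ge c\rho Y^{-2}. \tag{B.5}$$

This is a property of the pattern alone. To each pattern containing a regular correct input, assign one resonant frequency that satisfies (B.5).

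**Step 4: its translates are incorrect.** Let $x$ be regular and correct, and let $\omega$ be the frequency assigned to its pattern. Suppose that $x+jw_\omega$ is also correct for some $1\le j<d$.

By (b), both points use the same affine map. Their network inputs differ by at most $Cj\mu Y\le C\mu Y^2$, and so do their normalized outputs. Correctness at the two points gives, respectively,

$$z_x(0)\ge z_x(j\tilde\kappa),\qquad z_x(j\tilde\kappa)\ge z_x(0)-C\mu Y^2.$$

Replacing $\tilde\kappa$ by $\kappa$ changes the logit by at most $C\mu Y^2$. Therefore

$$|Z_{\omega,j}(x)|\le C\mu Y^2=C\rho^2Y^{-4}.$$

On the other hand, $\hat k\cdot\kappa\equiv\hat k'\cdot\kappa\equiv2\pi n_1/d$. The coefficient of $\omega$ in $Z_{\omega,j}$ is thus

$$(1-e^{-2\pi ijn_1/d})(X+X').$$

Since $\gcd(n_1,d)=1$ and $d\le Y$, the first factor has modulus at least $1/Y$. By (B.5) and (a), we get $|Z_{\omega,j}(x)|\ge c\rho^2Y^{-3}$. For large $Y$ this contradicts the upper bound.

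**Step 5: count the correct inputs.** Let $\mathcal U_\omega$ be the set of data points whose pattern is assigned $\omega$. Let $\mathcal X_\omega$ be its subset of regular correct points. The $d$ translates

$$\mathcal X_\omega+jw_\omega,\qquad0\le j<d,$$

lie in $\mathcal U_\omega$ by (b). They are pairwise disjoint by Step 4. Hence (B.3) gives $|\mathcal X_\omega|\le|\mathcal U_\omega|/(g+1)$.

The sets $\mathcal U_\omega$ are disjoint, and by Step 3 they contain every regular correct point. When $g=\infty$, Steps 1 and 3 show that there is no regular correct point. Adding the irregular points, we obtain in every case

$$\operatorname{Acc}\le\frac1{g+1}+\frac{CQ}Y\le\frac1{g+1}+C^{L+1}m_1\cdots m_L\,H^{-c}.\qquad\blacksquare$$

## C Proofs for the Size–Accuracy Trade-off

### C.1 Proof of Corollary 6.1

The upper bound is Theorem 5.2. Since $L\le S$ and $m_1\cdots m_L\le2^S$, Theorem 5.3 gives $\eta\le(2C)^{S+1}H_g^{-c}$. Taking logarithms gives the lower bound.

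The heights are nonincreasing in $g$ by definition. Suppose $R\subseteq E$ and $H_\infty<P$, and take a resonance of height $H_\infty$. Write $1=v_1n_1+v_2n_2$ with $|v_1|\le n_2$ and $|v_2|\le n_1$. Then $u=v_1(n_1u)+v_2(n_2u)$ is a sum of at most $n_1+n_2$ elements of $E$. This gives $H_1\le2H_\infty$. If $H_\infty=P$, that inequality is immediate. $\blacksquare$

### C.2 Proof of Corollary 6.2

If $H_g$ is bounded, Theorem 5.2 gives $\operatorname{Acc}_*\ge1/g$. If it is unbounded, applying Theorem 5.3 along a subsequence with $H_g\to\infty$ gives $\operatorname{Acc}_*\le1/(g+1)$. This proves the first assertion.

Now fix integer sets $E$ and $R$. Suppose $k,k'\in R$ are positive and $k+k'\in E$. Put $u=\gcd(k,k')$, $n_1=k/u$ and $n_2=k'/u$. Over the integers, $du$ is a sum of elements of $E$ exactly when $h\mid du$. The least such $d$ is

$$\frac h{\gcd(u,h)}=\frac h{\gcd(k,h)},$$

where the equality uses $h\mid k+k'$. This gives a resonance of that index whose height is independent of $P$.

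Conversely, consider resonances of bounded index and height modulo arbitrarily large primes. Choose integers $k,k'\in R$ representing $n_1u,n_2u$. For large $P$, the relations $n_2k\equiv n_1k'$ and $k+k'\in E$ hold over the integers. Thus $k$ and $k'$ have the same sign, which we make positive by negating $u$ if necessary. Coprimality of $n_1,n_2$ gives $u\equiv\gcd(k,k')$. The relation for $du$ then also holds over the integers, so $d\ge h/\gcd(k,h)$. $\blacksquare$

### C.3 Proof of Proposition 6.3

Fix $b$. Index the first input by $j=2a\bmod P\in\{0,\dots,P-1\}$, and put $\alpha_j=2\pi j/P$. Then

$$\chi_2(a)=e^{i\alpha_j},\qquad\chi_1(a)=(-1)^je^{i\alpha_j/2}.$$

Let the first embedding run continuously through $e^{i\alpha}$ for $\alpha\in[0,2\pi)$, and define

$$f(\alpha)=\operatorname{Re}\bigl(F_1(\alpha)\,e^{-i\alpha/2}\chi_1(-b)\bigr).$$

The logits sum to zero, so a strictly largest logit is positive. Correctness at $j$ therefore implies $(-1)^jf(\alpha_j)>0$.

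A nonzero affine function of $(\cos\alpha,\sin\alpha)$ has at most two zeros in $[0,2\pi)$. By induction on the layers, this range is covered by at most $\Pi=\prod_l(2m_l+1)$ relatively closed intervals on which $F_1$ is affine in $(\cos\alpha,\sin\alpha)$. On each interval, $e^{3i\alpha/2}f(\alpha)$ is a polynomial of degree at most three in $e^{i\alpha}$. So $f$ either vanishes identically there or has at most three zeros.

If $j$ and $j+1$ are both correct, the continuous function $f$ has a first zero between $\alpha_j$ and $\alpha_{j+1}$. That zero belongs to an interval on which $f$ is not identically zero. Hence there are at most $3\Pi$ such adjacent pairs.

If $T$ of the $P$ inputs are correct, they form at least $T-3\Pi$ maximal runs. They also form at most $P-T+1$ runs. Therefore

$$T\le\frac{P+1+3\Pi}2\le\frac P2+2\Pi.$$

Averaging over $b$ proves the upper bound.

Finally, by (1.1), the additive model is correct whenever $\cos(2\pi(a-b)/P)>0$. This holds for $2\lfloor P/4\rfloor+1\ge(P-1)/2$ of the $P$ values of $a-b$. $\blacksquare$
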